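# Universal Query Complexity Bounds in Hamiltonian Learning via an Effective Fisher Information Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the total evolution time needed to learn a Hamiltonian $H_\theta=\sum_{a=1}^d\theta_aH_a$, for every choice of generators and every error norm, up to one factor of $\log d$ at fixed confidence. The bounds are non-asymptotic and cover arbitrary ancillas and adaptive control. The answer is a minimization over the Fisher information matrix of a Gaussian experiment, which a parallel protocol can simulate. The lower bound rests on an uncertainty principle: in every norm, the position and momentum spreads of a $d$-mode state are at least those of one pure Gaussian state, up to $\sqrt{\log d}$. As an application, every $d$-parameter family can be learned in operator norm in time $d\,\mathrm{polylog}(d)/\epsilon$, and every family needs time $\Omega(d/\epsilon)$. We then compare the answer with the quantum Fisher information matrix $\mathbf J$. With time reversal, $\mathbf J$ determines the query complexity up to logarithmic factors, but not through the Cramér–Rao expression. For Euclidean error, $\sqrt{\mathrm{Tr}\,\mathbf J^{-1}}$ must be replaced by $\mathrm{Tr}\,\mathbf J^{-1/2}$. Without time reversal, two families can have equivalent quantum Fisher information matrices while their query complexities differ by a factor exponential in the number of qubits. These results answer a question of Kwon, Lie, and Jiang.

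## I. Introduction

Calibrating a quantum processor, validating a simulator, and sensing a field all require inferring a Hamiltonian from its dynamics. The basic cost of such an experiment is the total time spent under the unknown evolution. We call the least time that guarantees error $\epsilon$ with probability $1-\delta$ the *query complexity*.

The Heisenberg scaling $1/\epsilon$ has been reached for low-intersection Hamiltonians [3], for local and sparse Hamiltonians of unknown structure [4–6], and for arbitrary unitaries [7]. Each analysis is built for one family and one error measure. None determines the coefficient of $1/\epsilon$ for a general family.

For sample complexity, a general theory is emerging. Kwon, Lie, and Jiang [1] showed that the number of repetitions of a fixed experiment is governed, for maximum-likelihood estimation at small error, by the inverse Fisher information matrix (FIM). For $\ell_\infty$ error, their bounds match up to $\log d$. Chen, Gong, and Zhou [2] obtained a related characterization for high-precision shadow tomography. Ref. [1] leaves the corresponding problem for Hamiltonian learning open, and we divide it into two questions. *Is there one formula for the query complexity of all linear Hamiltonian families? Can that formula be written in terms of Fisher information?*

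Quantum metrology gives partial answers. The optimal precision for a single function of the parameters is known [9]. Kura and Ueda [8] bounded the multi-parameter time from below by the Cramér–Rao inequality and from above by explicit procedures. At the Heisenberg limit, however, that inequality is not attainable. It misses a factor $\pi$ for one phase [10] and a power of the number of parameters for many phases [11].

In this work, we answer both questions. We assign to each positive definite matrix $\mathbf F$ the error of a Gaussian experiment with FIM $\mathbf F$, and the time needed to simulate that experiment. We prove that the smallest product of these two numbers, divided by $\epsilon$, is the query complexity up to $O(\log d)$. The generators need not commute, the norm is arbitrary, and only forward evolution is used. For the operator norm, the result is $d/\epsilon$ up to polylogarithmic factors in $d$, whatever the generators are.

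We then relate the formula to the quantum Fisher information matrix (QFIM) $\mathbf J$. The Cramér–Rao inequality permits any FIM $\mathbf F\preceq T^2\mathbf J$ in time $T$. With time reversal, the correct budget is, up to logarithmic factors, the more restrictive condition $\mathrm{Tr}[\mathbf F\mathbf J^{-1}]\le T^2$. Without time reversal, the QFIM does not determine the query complexity.

Several ingredients come from earlier work. Our readout is Jordan's gradient algorithm [12]. The link between Fourier support and the joint numerical range is classical [13], band-limited priors appear in Ref. [10], and successive halving of the error is standard [7]. The main new step is the uncertainty principle in Theorem 3. Its proof uses Carlen's Fisher information bound for the Husimi function [14], stochastic localization [15], and the averaging of independent martingale embeddings [16]. The closest result known to us is the comparison of Bizeul and Klartag [17] between log-concave and Gaussian vectors, which likewise extracts a Gaussian from a covariance process. The distributions produced by a learning protocol need not be log-concave.

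Section II defines the model. Section III gives the general bounds and applies them to the operator norm. Section IV gives the bounds in terms of the QFIM, with applications to Pauli Hamiltonians and time reversal. The general theorems are proved in the appendices.

## II. Preliminaries of multi-parameter Hamiltonian estimation

### A. Estimation from time evolution

Let $H_1,\dots,H_d$ be Hermitian operators on $\mathbb C^D$ such that $I,H_1,\dots,H_d$ are linearly independent. The unknown Hamiltonian is
$$H_\theta=\sum_{a=1}^d\theta_aH_a,\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^d$ is bounded. A protocol uses an ancilla of any finite dimension to prepare
$$|\psi_\theta\rangle=U_Ne^{-it_NH_\theta}\cdots U_1e^{-it_1H_\theta}|\psi_{\rm in}\rangle,\qquad t_j\ge0. \tag{1}$$
The unitaries $U_j$ act on system and ancilla and do not depend on $\theta$. A measurement with finitely many outcomes then returns an estimate $\tilde\theta$. The cost is $T=\sum_jt_j$, and there is no limit on $N$ or on how short a step may be.

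Parallel probes, intermediate measurements, and feedback fit Eq. (1) after dilation. Adaptively chosen durations fit it after passing to a common refinement of the time grids. A learner with coherent control over the direction of time is described by the same model with generators $Z\otimes H_a$.

### B. Quantum metrology and the joint numerical range

If a purification of a state $\tau$ evolves for unit time, its QFIM at $\theta=0$ is the matrix $\mathbf J_\tau$ defined by
$$y^{\mathrm T}\mathbf J_\tau y=4\,\mathrm{Var}_\tau(H_y),\qquad y\in\mathbb R^d.$$
It is positive definite when $\tau$ has full rank.

The QFIM records second moments of the generators. Their first moments form the *joint numerical range*
$$W=\{(\mathrm{Tr}[\tau H_1],\dots,\mathrm{Tr}[\tau H_d]):\tau\text{ a state}\}.$$
This is a compact convex set with nonempty interior. For an interior point $w$, define
$$|p|_w=\inf\{t>0:w+p/t\in W\}.$$
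This is the time needed to accumulate the phase $\theta\cdot p$ relative to a probe with expectation values $w$.

The spectral spread $\|y\|_{\rm sp}=\lambda_{\max}(H_y)-\lambda_{\min}(H_y)$ is a norm, and it is the support function of $W-W$. Hence
$$y\cdot p\le\|y\|_{\rm sp}\,|p|_w. \tag{2}$$

### C. Query complexity with respect to a norm

Fix any norm $\|\cdot\|$ on $\mathbb R^d$. The query complexity $T^*(\epsilon,\delta)$ is the infimum of $T$ over protocols that satisfy
$$\Pr\big[\|\tilde\theta-\theta\|\le\epsilon\big]\ge1-\delta\quad\text{for all }\theta\in\Theta.$$
Throughout, $0<\delta\le1/3$, and $c,C,C_1,\dots$ are positive universal constants. We write $G$ for a standard Gaussian vector in $\mathbb R^d$, and $\mathrm{rms}\,\xi=(\mathbb E\xi^2)^{1/2}$.

## III. Main result 1: Query complexity of learning in an arbitrary norm

For $\mathbf F\succ0$, define
$$\mathcal E(\mathbf F)=\mathrm{rms}\,\|\mathbf F^{-1/2}G\|,\qquad \mathcal T(\mathbf F)=\inf_{w\in\operatorname{int}W}\mathrm{rms}\,|\mathbf F^{1/2}G|_w .$$
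The experiment that returns $\theta+\mathbf F^{-1/2}G$ has FIM $\mathbf F$ and error $\mathcal E(\mathbf F)$. We will simulate it approximately in time $O(\mathcal T(\mathbf F))$, and so we call $\mathbf F$ an *effective FIM*. The product of error and time is unchanged when $\mathbf F$ is rescaled. Set
$$\mathfrak G=\inf_{\mathbf F\succ0}\mathcal E(\mathbf F)\,\mathcal T(\mathbf F).$$
Taking $y=\mathbf F^{-1/2}G$ and $p=\mathbf F^{1/2}G$ in Eq. (2) gives $\mathfrak G\ge d$ for the spread norm. By equivalence of norms, $0<\mathfrak G<\infty$ for every norm.

### A. Upper bound

**Theorem 1 (Upper bound).** *For every family, norm, bounded $\Theta$, and $\epsilon>0$,*
$$T^*(\epsilon,\delta)\le C\,\frac{\mathfrak G}{\epsilon}\log\frac1\delta .$$
*The bound is attained by a parallel, non-adaptive protocol.*

The proof is in Appendix C. A register holds a Gaussian superposition of vectors $p$. Controlled on $p$, many probes are prepared with expectation values $w+p/T$, and each evolves briefly. The register acquires the phase $e^{-i\theta\cdot p}$, and a Fourier transform reads out $\theta$.

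### B. Lower bound

**Theorem 2 (Lower bound).** *For every family and norm, if $\Theta$ contains a closed $\|\cdot\|$-ball of radius $6\epsilon$, then*
$$T^*(\epsilon,\delta)\ge\frac{c}{\log(2d)}\,\frac{\mathfrak G}{\epsilon}.$$

The hypothesis says only that the learner must reduce the initial uncertainty by a constant factor.

The proof is in Appendix E. It turns any protocol into a state of $d$ continuous modes whose position is the estimation error and whose momentum lies in a multiple of $W$. The following theorem then replaces that state by a Gaussian one. By a *gauge* we mean a convex, positively homogeneous function $\nu:\mathbb R^d\to[0,\infty)$. Norms and the functions $|\cdot|_w$ are gauges.

**Theorem 3 (Uncertainty principle for gauges).** *Let $X$ and $P$ have the position and momentum distributions of a density operator on $L^2(\mathbb R^d)$, with finite second moments. There is a matrix $\mathbf F\succ0$ such that, for every gauge $\nu$,*
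$$\begin{aligned}\mathrm{rms}\,\nu(\mathbf F^{-1/2}G)&\le C\sqrt{\log(2d)}\ \mathrm{rms}\,\nu(X-\mathbb EX),\\ \mathrm{rms}\,\nu(\mathbf F^{1/2}G)&\le C\sqrt{\log(2d)}\ \mathrm{rms}\,\nu(P-\mathbb EP).\end{aligned}$$

The proof is in Appendix D. The usual uncertainty relation for covariance matrices is not enough, because covariances do not control general norms. For example, a vector uniform on $\{\pm\sqrt d\,e_a\}$ has the covariance of $G$, but its $\ell_1$ norm is smaller by a factor of order $\sqrt d$.

**Remark 1.** Under the hypothesis of Theorem 2,
$$\frac{c}{\log(2d)}\,\frac{\mathfrak G}{\epsilon}\le T^*(\epsilon,1/3)\le C\,\frac{\mathfrak G}{\epsilon}.$$
The gap does not depend on $D$ or $\epsilon$. In particular, adaptive control and non-Gaussian strategies together save at most a factor $O(\log d)$.

### C. Application to operator-norm learning

To predict the dynamics of every initial state, one must learn $H_\theta$ in operator norm, up to a multiple of the identity. This is the spread norm, since $\|y\|_{\rm sp}=2\min_s\|H_y-sI\|_{\rm op}$.

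**Corollary 1.** *There is a universal constant $\alpha$ such that, for every family, for the norm $\|\cdot\|_{\rm sp}$, and under the hypothesis of Theorem 2,*
$$c\,\frac d\epsilon\le T^*(\epsilon,\delta)\le C\,\frac d\epsilon\,\log^\alpha(2d)\log\frac1\delta .$$
*If $W$ is centrally symmetric, one can take $\alpha=1$.*

The proof is in Appendix F. Up to polylogarithmic factors in $d$, the cost therefore depends on the number of parameters alone. Locality, commutation relations, and the Hilbert-space dimension play no role.

For all traceless Hamiltonians, the corollary gives the scaling $D^2/\epsilon$ known from unitary estimation [7]. For $d$ known few-body Pauli terms, it improves on the bound of order $d^{3/2}/\epsilon$ obtained by converting the $\ell_2$ guarantees of Refs. [5, 6]. Those protocols also learn which terms are present, and they use simpler controls.

## IV. Main result 2: Query complexity in terms of the QFIM

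Define
$$\mathfrak J=\inf_{\tau}\ \inf_{\mathbf F\succ0}\ \mathcal E(\mathbf F)\sqrt{\mathrm{Tr}[\mathbf F\mathbf J_\tau^{-1}]},$$
where a singular $\mathbf J_\tau$ gives the value $+\infty$.

For the $\ell_2$ norm, $\mathcal E(\mathbf F)^2=\mathrm{Tr}\,\mathbf F^{-1}$. By the Cauchy–Schwarz inequality, $\mathbf F=\mathbf J_\tau^{1/2}$ is optimal, so
$$\mathfrak J_{\ell_2}=\inf_\tau\mathrm{Tr}\,\mathbf J_\tau^{-1/2}. \tag{3}$$
For the $\ell_\infty$ norm, $\mathcal E(\mathbf F)^2$ equals $\max_a[\mathbf F^{-1}]_{aa}$ within a factor $O(\log 2d)$. Within the same factor, $\mathfrak J_{\ell_\infty}^2$ therefore equals
$$\inf\big\{\mathrm{Tr}[\mathbf F\mathbf J_\tau^{-1}]:\ \tau\text{ a state},\ \max_a[\mathbf F^{-1}]_{aa}\le1\big\}.$$
The largest diagonal entry of an inverse FIM thus remains the relevant error measure, as in Ref. [1]. It must be evaluated on the effective FIM rather than on the QFIM.

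### A. Upper bound

**Theorem 4.** *If $W$ is centrally symmetric, then $\mathfrak G\le2\mathfrak J$. Consequently,*
$$T^*(\epsilon,\delta)\le C\,\frac{\mathfrak J}{\epsilon}\log\frac1\delta .$$

The hypothesis holds whenever time reversal is available, because the joint numerical range of the operators $Z\otimes H_a$ is $\mathrm{conv}(W\cup-W)$.

### B. Lower bound

**Theorem 5.** *For every family, $\mathfrak G\ge\mathfrak J/\sqrt{2\log(2eD)}$. Consequently, under the hypothesis of Theorem 2,*
$$T^*(\epsilon,\delta)\ge\frac{c}{\log(2d)\sqrt{\log(2D)}}\,\frac{\mathfrak J}{\epsilon}.$$

Both theorems are proved in Appendix G. On $n$ qubits with time reversal, they determine the query complexity from the QFIM within a factor $O(\sqrt n\log 2d)$ at fixed confidence.

### C. Application to Pauli Hamiltonian learning

Let the $H_a$ be $d$ distinct non-identity Pauli operators on $n$ qubits. Every probe has $\mathrm{Tr}\,\mathbf J_\tau\le4d$, and the maximally entangled probe has $\mathbf J_\tau=4I$. Equation (3) and Jensen's inequality give $\mathfrak J_{\ell_2}=d/2$, and hence $\mathfrak J_{\ell_\infty}\ge\sqrt d/2$.

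Time reversal is not needed to approach these values. The operator $(I+H_p)/2^n$ is a state whenever $\|H_p\|_{\rm op}\le1$, so $|p|_0\le\|H_p\|_{\rm op}$. Equation (B1) then gives $\mathcal T(I)\le C\sqrt{nd}$. Up to factors polynomial in $n$, the query complexity is therefore $d/\epsilon$ in $\ell_2$ and $\sqrt d/\epsilon$ in $\ell_\infty$.

For all $4^n-1$ Pauli operators, the $\ell_\infty$ cost is exponential, although every diagonal entry of the inverse QFIM equals $1/4$. In Pauli channel learning, by contrast, bounded diagonal entries give polynomial sample complexity [1].

The dependence on $D$ in Theorem 5 is essentially necessary. For $H_a=Z_a$ and $d=n$, the set $W$ is a cube. Then $\mathfrak G_{\ell_2}\le C\sqrt{n\log 2n}$, whereas $\mathfrak J_{\ell_2}=n/2$.

### D. Application to learning without time reversal

Consider one level coupled to $m$ others,
$$H_\theta=\begin{pmatrix}0&v^{\mathrm T}\\ v&M\end{pmatrix},\qquad\|\theta\|=\|v\|_2+\gamma\|M\|_{\rm F},$$
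where $v\in\mathbb R^m$ and $M$ is real symmetric. For small $\gamma>0$, the couplings $v$ are the target and $M$ is a nuisance parameter with a wide range. Let $\Theta$ be a ball of radius $6\epsilon$.

**Corollary 2.** *Every QFIM of either of the families $H_\theta$ and $Z\otimes H_\theta$ is dominated by four times a QFIM of the other. Nevertheless, for $\delta=1/3$ and sufficiently small $\gamma$,*
$$T^*_{H}\ge\frac{c\,m^{3/2}}{\epsilon\log(2m)},\qquad T^*_{Z\otimes H}\le\frac{Cm}{\epsilon}.$$

*Proof.* Fixing the control qubit reproduces every QFIM of $H_\theta$. Conversely, a probe for $Z\otimes H_\theta$ with system marginal $\tau$ has $\mathrm{Var}(Z\otimes H_y)\le\mathrm{Tr}[\tau H_y^2]$. Since $\langle0|H_y|0\rangle=0$, the state $\sigma=(\tau+|0\rangle\langle0|)/2$ satisfies
$$\mathrm{Var}_\sigma(H_y)\ge\tfrac12\mathrm{Tr}[\tau H_y^2]-\tfrac14\mathrm{Tr}[\tau H_y]^2\ge\tfrac14\mathrm{Tr}[\tau H_y^2].$$
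This proves the first claim.

The points of $W$ are the pairs $(2b,R)$ for which $\begin{pmatrix}1-\mathrm{Tr}R&b^{\mathrm T}\\ b&R\end{pmatrix}$ is a real density matrix. If $R\succ0$, positivity implies $\|R^{-1/2}b\|_2\le1$. Apply this to an interior point $w=(2b,R)$ and to any point $w+(z,0)/t\in W$. The triangle inequality gives
$$|(z,0)|_w\ge\tfrac14\|R^{-1/2}z\|_2 .$$

Let $p=(p_v,p_M)\sim N(0,\mathbf F)$ and $z=p_v-\mathbb E[p_v\,|\,p_M]$. Then $z\sim N(0,S)$, where $S^{-1}$ is the $v$-block of $\mathbf F^{-1}$, and $\mathbb E[p\,|\,z]=(z,0)$. The Jensen and Cauchy–Schwarz inequalities, together with $\mathrm{Tr}R\le1$, give
$$\mathcal E(\mathbf F)\,\mathrm{rms}\,|p|_w\ge\tfrac14\sqrt{\mathrm{Tr}[S^{-1}]\,\mathrm{Tr}[SR^{-1}]}\ge\tfrac14\mathrm{Tr}\,R^{-1/2}\ge\tfrac14m^{3/2}.$$
Theorem 2 yields the lower bound.

For a unit vector $z$, the states $(|0\rangle\pm|z\rangle)/\sqrt2$ give the points $(\pm z,zz^{\mathrm T}/2)\in W$. Thus $(z,0)\in\mathrm{conv}(W\cup-W)$. For the family $Z\otimes H_\theta$, take $w=0$ and $\mathbf F=I\oplus\gamma I$. At fixed $m$, both $\mathcal E$ and $\mathcal T$ are at most $\sqrt m+O(\sqrt\gamma)$. Theorem 1 yields the upper bound. ∎

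No monotone, homogeneous function of the attainable QFIMs can therefore give the forward-only query complexity within polylogarithmic factors. The value of inverse queries was established for amplitude estimation by Tang and Wright [20]. The exponents $1$ and $3/2$ also occur in algorithms for state estimation with and without inverses [21].

## V. Discussion

We have reduced the query complexity of every linear Hamiltonian family, in every norm, to an optimization over Gaussian experiments. The QFIM estimates the cost of these experiments within logarithmic factors when the joint numerical range is symmetric. It cannot detect the asymmetry of that range, which is why it can fail without time reversal.

Three limitations remain. First, we count only evolution time. The optimal protocol uses short steps and large entangled probes, and we claim no bound on its gate count. Second, the factor $\log(1/\delta)$ is only an upper bound, and we do not know whether the gap $\log d$ can be reduced. Third, Theorem 2 requires $\Theta$ to contain a ball of radius $6\epsilon$. Promises such as sparsity can violate this condition and lower the cost. A formula for general parameter sets, and one for noisy dynamics, are natural next problems.

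## Appendix A: Notations

Logarithms are natural. The support function of a set $K$ is $h_K(y)=\sup_{p\in K}y\cdot p$, so that $h_W(y)=\lambda_{\max}(H_y)$.

For a random vector $Y$ with density $q$, we write $\mathsf h(Y)$ for its differential entropy and $\mathcal I(Y)=\int\nabla q\,\nabla q^{\mathrm T}/q$ for its FIM under translations. Added Gaussian vectors are independent of everything else. For continuous vector martingales, $\langle S,S'\rangle$ is the matrix of quadratic covariations, and $\langle S\rangle=\langle S,S\rangle$.

## Appendix B: Proof tools

### 1. Majority rule

Suppose $k$ independent estimates are each within $r$ of $\theta$ with probability at least $3/5$. Output one that lies within $2r$ of more than half of them, if there is one. By Hoeffding's inequality, the output is within $3r$ of $\theta$ except with probability $e^{-k/50}$.

### 2. Matrix concentration [22]

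For Hermitian $D\times D$ matrices $A_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|_{\rm op}^2\le2\log(2eD)\,\Big\|\sum_iA_i^2\Big\|_{\rm op}. \tag{B1}$$
For independent $d\times d$ matrices $0\preceq\Pi_j\preceq I$ with $\sum_j\mathbb E\Pi_j\succeq\mu I$,
$$\Pr\Big[\lambda_{\min}\Big(\sum_j\Pi_j\Big)\le\mu/2\Big]\le d\,e^{-\mu/8}. \tag{B2}$$

### 3. Gaussian observations

Let $X$ have a finite second moment. By de Bruijn's identity, the map $\Sigma\mapsto\mathsf h(X+\Sigma^{1/2}G)$ is differentiable on $\Sigma\succ0$, with gradient $\frac12\mathcal I(X+\Sigma^{1/2}G)$. Moreover [24],
$$\mathbb E\,\mathrm{Cov}(X\,|\,X+\sigma G)=\sigma^2I-\sigma^4\,\mathcal I(X+\sigma G). \tag{B3}$$

Let $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. The law of $X$ given the path up to time $t$ depends only on $Y_t$. Let $m_t$ and $A_t$ be its mean and covariance. For $t>0$, the process $m_t$ is a continuous square-integrable martingale with [15, 25]
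$$\mathrm d\langle m\rangle_t=A_t^2\,\mathrm dt. \tag{B4}$$

### 4. Paley–Wiener–Schwartz theorem [23]

Let $K$ be compact and convex. An entire function $f$ on $\mathbb C^d$ has the form $f(\zeta)=\int e^{-i\zeta\cdot p}u(p)\,\mathrm dp$, with $u$ smooth and supported in $K$, if and only if
$$\sup_\zeta\,(1+\|\zeta\|_2)^{k}\,e^{-h_K(\operatorname{Im}\zeta)}\,|f(\zeta)|<\infty\quad\text{for every }k.$$

### 5. The $MM^*$ estimate

There is a universal constant $\alpha$ such that every convex body $W\subset\mathbb R^d$ has an interior point $w$ and a matrix $\mathbf F\succ0$ with
$$\mathbb E|\mathbf F^{1/2}G|_w\cdot\mathbb E\,h_{W-w}(\mathbf F^{-1/2}G)\le Cd\log^\alpha(2d). \tag{B5}$$
For symmetric bodies this holds with $\alpha=1$, by work of Figiel, Tomczak-Jaegermann, and Pisier [19]. The general case is due to Bizeul and Klartag [17], using a bound of E. Milman [18]. We use Eq. (B5) only for the upper bound in Corollary 1.

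## Appendix C: Proof of the upper bound

### 1. Gaussian register

Choose $\mathbf F$ and $w$ such that $g=\mathrm{rms}\,|\mathbf F^{1/2}G|_w$ satisfies $\mathcal E(\mathbf F)\,g\le2\mathfrak G$. Rescale $\mathbf F$ so that $\mathcal E(\mathbf F)=\epsilon/8$, and put $T_0=8g\le128\,\mathfrak G/\epsilon$.

Let $\phi(p)$ be the square root of the density of $N(0,\mathbf F)$. Measuring $e^{-i\theta\cdot p}\phi(p)$ in the Fourier basis returns $\theta+\frac12\mathbf F^{-1/2}G$. By Markov's inequality, the error exceeds $\epsilon/4$ with probability at most $1/16$.

The mass of $\phi^2$ outside $K=T_0(W-w)$ is at most $g^2/T_0^2=1/64$. Replacing $\phi$ by its normalized restriction $\phi_K$ therefore changes the state by at most $1/8$ in trace distance.

Partition $K$ into finitely many small cells of positive volume, and pick a point $p_j$ in each. Write $\phi_K=\sum_j\sqrt{q_j}\,|j\rangle$, where $|j\rangle$ is the normalized restriction of $\phi$ to cell $j$. Since $\Theta$ is bounded, the state
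$$\sum_j\sqrt{q_j}\,e^{-i\theta\cdot p_j}|j\rangle \tag{C1}$$
converges to $e^{-i\theta\cdot p}\phi_K$, uniformly on $\Theta$, as the cells shrink.

### 2. Imprinting the phase

Since $w+p_j/T_0\in W$, there is a purified probe $|\varphi_j\rangle$ with these expectation values. Controlled on $j$, prepare $|\varphi_j\rangle^{\otimes N}$, evolve each probe for time $T_0/N$, and undo the preparation. The probes return to their initial state with amplitude
$$\langle\varphi_j|e^{-iH_\theta T_0/N}|\varphi_j\rangle^N=e^{-i\theta\cdot(T_0w+p_j)}+O\big(T_0^2\|H_\theta\|_{\rm op}^2/N\big).$$
As $N\to\infty$, this prepares the state (C1) up to a global phase, uniformly on $\Theta$, in total time $T_0$.

Choose the cells and $N$ so that these two approximations cost at most $1/16$ in trace distance. Apply the Fourier measurement, compressed to the span of the $|j\rangle$. Round its outcome to a finite $\epsilon/12$-net of the $\epsilon/4$-neighborhood of $\Theta$. The result is within $\epsilon/3$ of $\theta$ with probability at least $3/4$. The majority rule with $\lceil50\log(1/\delta)\rceil$ parallel repetitions proves Theorem 1. ∎

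## Appendix D: Proof of the uncertainty principle

### 1. Proof sketch

Lemma 1 shows that a random vector dominates a Gaussian if it remains uncertain in every direction after a noisy observation. Lemma 2 bounds the sum of the Fisher informations of noisy position and noisy momentum. We then choose coordinates in which these two matrices are equal. In those coordinates, Lemma 1 applies to both position and momentum.

### 2. Extraction of a Gaussian

**Lemma 1.** *Let $X$ have a finite second moment and satisfy $\mathbb E\,\mathrm{Cov}(X\,|\,X+G/\sqrt2)\succeq I/4$. Then every gauge $\nu$ satisfies*
$$\mathrm{rms}\,\nu(G)\le C\sqrt{\log(2d)}\ \mathrm{rms}\,\nu(X-\mathbb EX).$$

*Proof.* Assume $\mathbb EX=0$, and take $m_t$ and $A_t$ as in Appendix B3.

*One copy.* The observation $Y_2/2$ has noise variance $1/2$, and $\mathbb EA_t$ decreases with $t$. Hence $\mathbb EA_t\succeq I/4$ for $t\le2$. Using $Y_1$ as an estimate of $X$ shows that $\mathbb EA_1\preceq I$. By Eq. (B4),
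$$\int_1^2\mathbb EA_t^2\,\mathrm dt=\mathrm{Cov}(m_2-m_1)=\mathbb EA_1-\mathbb EA_2\preceq I.$$

Let $\Pi_t$ be the spectral projector of $A_t$ onto $[1/8,\infty)$. Every $a\ge0$ satisfies $a\le\frac18+\frac{a^2}{16}+4\cdot\mathbf 1[a\ge\frac18]$. Apply this to $A_t$, take expectations, and integrate. We obtain
$$\int_1^2\mathbb E\Pi_t\,\mathrm dt\succeq\frac14\Big(\frac14-\frac18-\frac1{16}\Big)I=\frac I{64}. \tag{D1}$$

*Many copies with random delays.* Take $L=\lceil1024\log(4d)\rceil$ independent copies of $(X,B)$, and independent delays $u_j$ uniform on $[0,2]$. For $s\in[1,2]$, let $t_j(s)$ be the point of $[1,2]$ nearest to $1+s-u_j$. Call copy $j$ *active* when $1+s-u_j\in[1,2]$.

Let $\tilde B$ be a further independent Brownian motion. Let $\mathcal G_s$ be generated by the delays, the paths $Y^{(j)}$ up to time $t_j(s)$, and $\tilde B$ up to time $s$. With $\bar X=\sum_jX^{(j)}$, the process
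$$S_s=\mathbb E[\bar X\,|\,\mathcal G_s]=\sum_jm^{(j)}_{t_j(s)}$$
is a continuous square-integrable martingale. Its bracket is $\mathrm d\langle S\rangle_s=Q_s\,\mathrm ds$, where
$$Q_s=\sum_{j\text{ active}}\big(A^{(j)}_{t_j(s)}\big)^2\succeq\frac1{64}\sum_{j\text{ active}}\Pi^{(j)}_{t_j(s)}.$$

For fixed $s\in[1,2]$, the variable $1+s-u_j$ has density $1/2$ throughout $[1,2]$. By Eq. (D1), each of the independent matrices $\mathbf 1[j\text{ active}]\,\Pi^{(j)}_{t_j(s)}$ has mean at least $I/128$.

Put $\kappa=\sqrt L/128$, and let $\chi_s$ be the indicator of the event $Q_s\succeq\kappa^2I$. Equation (B2) gives
$$\Pr[\chi_s=0]\le d\,e^{-L/1024}\le\tfrac14\quad\text{for every }s\in[1,2]. \tag{D2}$$

*The Gaussian.* Define processes $\Gamma$ and $R$, both equal to zero at $s=1$, by
$$\mathrm d\Gamma_s=\chi_s\kappa Q_s^{-1}\,\mathrm dS_s+\big(I-\chi_s\kappa^2Q_s^{-1}\big)^{1/2}\mathrm d\tilde B_s,\qquad \mathrm dR_s=(1-\chi_s)\,\mathrm d\tilde B_s.$$
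Here $\chi_sQ_s^{-1}$ is zero when $\chi_s=0$. Then $\mathrm d\langle\Gamma\rangle_s=I\,\mathrm ds$. By Lévy's characterization, $\Gamma_2$ is a standard Gaussian vector independent of $\mathcal G_1$.

We also have $\mathrm d\langle S,\Gamma\rangle_s=\kappa\chi_sI\,\mathrm ds$ and $\mathrm d\langle R,\Gamma\rangle_s=(1-\chi_s)I\,\mathrm ds$. The martingale
$$N_s=S_s-S_1+\kappa R_s-\kappa\Gamma_s$$
therefore has zero covariation with $\Gamma$. It is consequently orthogonal to every bounded martingale $\exp\big(i\xi\cdot\Gamma_s+\|\xi\|_2^2(s-1)/2\big)$. Thus $\mathbb E[N_2e^{i\xi\cdot\Gamma_2}]=0$ for all $\xi$, which means $\mathbb E[N_2\,|\,\Gamma_2]=0$.

Independence gives $\mathbb E[S_1\,|\,\Gamma_2]=0$. Since $\Gamma_2$ is $\mathcal G_2$-measurable, $\mathbb E[S_2\,|\,\Gamma_2]=\mathbb E[\bar X\,|\,\Gamma_2]$. Hence
$$\kappa\Gamma_2=\mathbb E[\bar X+\kappa R_2\,|\,\Gamma_2]. \tag{D3}$$

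The process $\chi$ is independent of $\tilde B$. Given $\chi$, the vector $R_2$ is distributed as $\sqrt\beta\,G$ with $\beta=\int_1^2(1-\chi_s)\,\mathrm ds$. Equation (D2) gives $\mathbb E\beta\le1/4$, so $\mathrm{rms}\,\nu(R_2)\le\frac12\mathrm{rms}\,\nu(G)$.

Apply Jensen's inequality and the subadditivity of $\nu$ to Eq. (D3):
$$\kappa\,\mathrm{rms}\,\nu(G)\le L\,\mathrm{rms}\,\nu(X)+\tfrac\kappa2\,\mathrm{rms}\,\nu(G).$$
Therefore $\mathrm{rms}\,\nu(G)\le256\sqrt L\ \mathrm{rms}\,\nu(X)$. ∎

### 3. Fisher information of the Husimi function

The next lemma is a directional form of Carlen's result [14].

**Lemma 2.** *The position and momentum of any state $\varrho$ on $L^2(\mathbb R^d)$ satisfy*
$$\mathcal I(X+G/\sqrt2)+\mathcal I(P+G/\sqrt2)\preceq2I.$$

*Proof.* Fix a unit vector $u$. For $x,p\in\mathbb R^d$, consider the normalized wave functions
$$f_0(y)=\pi^{-d/4}e^{-\|y-x\|_2^2/2+ip\cdot y},\qquad f_1(y)=\sqrt2\,u\cdot(y-x)\,f_0(y).$$
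Phase-space translates of any unit vector resolve the identity. Hence $q_k(x,p)=(2\pi)^{-d}\langle f_k|\varrho|f_k\rangle$ is a probability density for $k=0,1$. The marginals of $q_0$ are the laws of $X+G/\sqrt2$ and $P+G/\sqrt2$.

We have $u\cdot\nabla_xf_0=f_1/\sqrt2$ and $u\cdot\nabla_pf_0=if_1/\sqrt2+i(u\cdot x)f_0$. Therefore
$$(u\cdot\nabla_xq_0)^2+(u\cdot\nabla_pq_0)^2=2(2\pi)^{-2d}\,|\langle f_0|\varrho|f_1\rangle|^2\le2q_0q_1.$$
Divide by $q_0$ and integrate. The claim follows because passing to a marginal cannot increase Fisher information. ∎

### 4. Balanced coordinates

Displace the state by independent Gaussian vectors of covariance $\eta^2I$ in position and in momentum. Call the resulting position and momentum $X_\eta$ and $P_\eta$. On positive definite matrices, define
$$\Phi(\mathbf F)=\mathsf h\big(X_\eta+\mathbf F^{-1/2}G/\sqrt2\big)+\mathsf h\big(P_\eta+\mathbf F^{1/2}G/\sqrt2\big).$$
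Each entropy is at least that of its Gaussian part. If $\lambda_i$ are the eigenvalues of $\mathbf F$, this gives
$$\Phi(\mathbf F)\ge d\log(2\pi e)+\frac12\sum_i\log\Big[\frac14+\frac{\eta^2}2\big(\lambda_i+\lambda_i^{-1}\big)\Big].$$
Thus $\Phi$ has compact sublevel sets and attains its minimum at some $\mathbf F_\eta$.

Put $X'=\mathbf F_\eta^{1/2}X_\eta$ and $P'=\mathbf F_\eta^{-1/2}P_\eta$. This change of coordinates is implemented by a unitary on $L^2(\mathbb R^d)$, so $X'$ and $P'$ are again the position and momentum of a state. The two Jacobians cancel in $\Phi$, so the corresponding function for $(X',P')$ is minimized at $I$.

Differentiate that function along $I+s\Delta$, with $\Delta$ symmetric. De Bruijn's identity gives
$$\mathrm{Tr}\big[\Delta\big(\mathcal I(P'+G/\sqrt2)-\mathcal I(X'+G/\sqrt2)\big)\big]=0.$$
The two FIMs are therefore equal, and Lemma 2 shows that each is at most $I$. By Eq. (B3) with $\sigma^2=1/2$, both $X'$ and $P'$ satisfy the hypothesis of Lemma 1.

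Apply that lemma to $X'$ with the gauge $\nu\circ\mathbf F_\eta^{-1/2}$, and to $P'$ with the gauge $\nu\circ\mathbf F_\eta^{1/2}$. This proves both inequalities of Theorem 3 for $(X_\eta,P_\eta,\mathbf F_\eta)$.

The hypothesis of Lemma 1 also implies that $X'$ and $P'$ have covariance at least $I/4$. Hence $\mathbf F_\eta^{-1}\preceq4\,\mathrm{Cov}(X_\eta)$ and $\mathbf F_\eta\preceq4\,\mathrm{Cov}(P_\eta)$. Along some sequence $\eta\to0$, the matrices $\mathbf F_\eta$ thus converge to a positive definite $\mathbf F$ that does not depend on $\nu$. Gauges are Lipschitz, so both inequalities pass to the limit. This proves Theorem 3. ∎

## Appendix E: Proof of the lower bound

Suppose a protocol of time $T>0$ has error at most $\epsilon$, with probability at least $2/3$, on the ball of radius $6\epsilon$ about some $\theta_0$.

### 1. Enlarging the parameter range

**Lemma 3.** *For every integer $J\ge0$, put $r=6\cdot2^J\epsilon$. There is a protocol of time $T_1=C_1T$ such that $\mathbb E\|\tilde\theta-\theta\|^2\le153\epsilon^2$ whenever $\|\theta\|\le r$. Its output always satisfies $\|\tilde\theta\|\le3r$.*

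*Proof.* Run stages $j=J,\dots,0$, keeping a center $z$ that is initially zero. Suppose $\|\theta-z\|\le6\cdot2^j\epsilon$ at the start of stage $j$. Then $\theta'=\theta_0+2^{-j}(\theta-z)$ lies in the original ball.

The Hamiltonian $H_{\theta'}$ is $2^{-j}H_\theta$ plus a known operator. By the Trotter formula, the given protocol can be run on $H_{\theta'}$, to any accuracy, using evolution time $2^{-j}T$. This estimates $\theta$ within $2^j\epsilon$ with probability at least $3/5$.

The majority rule with $O(j+1)$ repetitions gives a new center within $3\cdot2^j\epsilon$ of $\theta$, except with probability $8^{-j-1}$. Accept the new center only if it is within $9\cdot2^j\epsilon$ of the old one, which holds after every successful stage. Output the final center.

The total time is $\sum_jO(j+1)2^{-j}T\le C_1T$. Evolving a decoupled dummy probe makes it exactly $C_1T$. The accepted moves sum to at most $18\cdot2^J\epsilon=3r$.

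If all stages succeed, the error is at most $3\epsilon$. If the first failure occurs at stage $j$, it is at most $(6+18)2^j\epsilon$. The mean squared error is thus at most
$$9\epsilon^2+576\epsilon^2\sum_{j\ge0}4^j8^{-j-1}=153\epsilon^2.\qquad∎$$

### 2. From a protocol to a continuous-variable state

**Lemma 4.** *There is a state on $L^2(\mathbb R^d)$ with $\mathrm{rms}\,\|X\|\le13\epsilon$ and $P\in2T_1W$ almost surely.*

*Proof.* Fix a smooth function $u$ supported in $T_1W$, scaled so that $a(\theta)=\int e^{-i\theta\cdot p}u(p)\,\mathrm dp$ has unit $L^2$ norm. Draw $\theta$ from the density $|a|^2$, which decays rapidly and does not depend on $J$. For the protocol of Lemma 3 with $J$ large enough,
$$\mathbb E\|\theta-\tilde\theta\|^2\le153\epsilon^2+16\,\mathbb E\big[\|\theta\|^2\,\mathbf 1[\|\theta\|>r]\big]\le169\epsilon^2.$$

The state $|\psi_\theta\rangle$ in Eq. (1) is an entire function of $\theta$. For any matrix $A$, we have $\|e^A\|_{\rm op}\le\exp\lambda_{\max}\big((A+A^\dagger)/2\big)$. Applying this to each evolution step gives
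$$\big\|\,|\psi_{\theta+iy}\rangle\big\|_2\le e^{T_1\lambda_{\max}(H_y)}=e^{h_{T_1W}(y)}.$$
By Appendix B4, every component of $a(\theta)|\psi_\theta\rangle$ is a superposition of the waves $e^{-i\theta\cdot p}$ with $p\in2T_1W$.

Let the final measurement have elements $M_k$ and estimates $\tilde\theta_k$. For an orthonormal basis $\{|l\rangle\}$, define
$$f_{kl}(x)=\overline{a(x+\tilde\theta_k)\,\langle l|M_k^{1/2}|\psi_{x+\tilde\theta_k}\rangle},\qquad\varrho=\sum_{k,l}|f_{kl}\rangle\langle f_{kl}|.$$
The function $\sum_{k,l}|f_{kl}(x)|^2$ is the density of $\theta-\tilde\theta$. So $\varrho$ is a state with the required position distribution. Translations preserve Fourier support, so each $f_{kl}$ is a superposition of the waves $e^{ix\cdot p}$ with $p\in2T_1W$. ∎

### 3. Application of the uncertainty principle

Since $P$ has a density, $w=\mathbb EP/(2T_1)$ is an interior point of $W$. We have $|P-\mathbb EP|_w\le2T_1$ almost surely, and $\mathrm{rms}\,\|X-\mathbb EX\|\le26\epsilon$. Theorem 3 supplies one matrix $\mathbf F$ with
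$$\mathcal E(\mathbf F)\le26\,C\epsilon\sqrt{\log(2d)},\qquad\mathcal T(\mathbf F)\le2\,CC_1T\sqrt{\log(2d)}.$$
Multiplying gives $\mathfrak G\le C_2\,\epsilon T\log(2d)$, which proves Theorem 2. ∎

## Appendix F: Proof of the operator-norm bounds

*Upper bound.* A gauge $\nu$ with Lipschitz constant $b$ dominates the positive part of a linear functional of Euclidean norm $b$. Hence $\mathbb E\nu(G)\ge b/\sqrt{2\pi}$. The Gaussian Poincaré inequality then gives $\mathrm{rms}\,\nu(G)\le\sqrt{1+2\pi}\ \mathbb E\nu(G)$.

Since $\|y\|_{\rm sp}=h_{W-w}(y)+h_{W-w}(-y)$, Eq. (B5) yields $\mathfrak G\le Cd\log^\alpha(2d)$. Now apply Theorem 1.

*Lower bound.* Theorem 2 and $\mathfrak G\ge d$ already give the claim up to $\log(2d)$. To remove that factor, take the state of Lemma 4. Let $\mathcal B$ be the unit ball of $\|\cdot\|_{\rm sp}$. Its polar is $\mathcal B^\circ=W-W$, which contains a translate of $W$. Therefore
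$$\mathsf h(P)\le\log\mathrm{vol}(2T_1\mathcal B^\circ).$$
Comparing the law of $X$ with the density proportional to $e^{-d\|x\|_{\rm sp}/(13\epsilon)}$ gives
$$\mathsf h(X)\le\log\mathrm{vol}(13e\,\epsilon\,\mathcal B).$$

The entropic uncertainty relation [26] states that $\mathsf h(X)+\mathsf h(P)\ge d\log(\pi e)$. The Blaschke–Santaló inequality [19] gives $\mathrm{vol}(\mathcal B)\,\mathrm{vol}(\mathcal B^\circ)\le(2\pi e/d)^d$. Together they imply $\epsilon T_1\ge d/(52e)$, which completes the proof of Corollary 1. ∎

## Appendix G: Proof of the QFIM bounds

### 1. Upper bound

Let $w$ be the center of symmetry of $W$. A standard deviation is at most half the spectral spread, so
$$h_{W-w}(y)=\tfrac12\|y\|_{\rm sp}\ge\tfrac12\sqrt{y^{\mathrm T}\mathbf J_\tau y}.$$
By duality, $|p|_w\le2\sqrt{p^{\mathrm T}\mathbf J_\tau^{-1}p}$. Hence $\mathcal T(\mathbf F)\le2\sqrt{\mathrm{Tr}[\mathbf F\mathbf J_\tau^{-1}]}$ for every $\tau$ and $\mathbf F$. This proves Theorem 4. ∎

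### 2. Lower bound

Fix $\mathbf F\succ0$. The function $\tau\mapsto\mathrm{Tr}[\mathbf F\mathbf J_\tau^{-1}]$ diverges as $\mathbf J_\tau$ becomes singular. It therefore attains its minimum $\Xi$ at a state $\tau$ with $\mathbf J_\tau\succ0$.

Let $p\sim N(0,\mathbf F)$, and define
$$y=\mathbf J_\tau^{-1}p,\qquad\tilde H_y=H_y-\mathrm{Tr}[\tau H_y]\,I,\qquad V=\mathbb E\tilde H_y^2.$$
Then $\mathbb E[y\cdot p]=\Xi$ and $\mathrm{Tr}[\tau V]=\Xi/4$.

For any state $\tau'$, the derivative of the objective along $\tau+s(\tau'-\tau)$ at $s=0$ is $-4\,\mathrm{Tr}[(\tau'-\tau)V]$. Minimality makes it nonnegative, so $\|V\|_{\rm op}\le\Xi/4$. Equation (B1) now gives
$$\mathbb E\|y\|_{\rm sp}^2\le4\,\mathbb E\|\tilde H_y\|_{\rm op}^2\le2\,\Xi\log(2eD).$$

By Eq. (2) and the Cauchy–Schwarz inequality, every interior point $w$ satisfies
$$\Xi=\mathbb E[y\cdot p]\le\sqrt{2\,\Xi\log(2eD)}\ \mathrm{rms}\,|p|_w.$$
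Hence $\mathcal T(\mathbf F)\ge\sqrt{\Xi/(2\log(2eD))}$. Multiplying by $\mathcal E(\mathbf F)$ and minimizing over $\mathbf F$ proves Theorem 5. ∎
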